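# On the Oracle Complexity of Aggregate Nearest Neighbor Queries over Sparse Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

An Aggregation Query over Nearest Neighbors (AQNN) summarizes the objects close to a target under an expensive oracle embedding, with help from a cheap, untrusted proxy. If a neighborhood holds a fraction $\rho$ of the data, a guarantee for a fixed target costs $\Omega(1/\rho)$ oracle calls, even when the proxy is perfect. We show that this barrier falls for targets drawn from a well-spread workload, and we determine what replaces it. For every error profile of the proxy, the optimal cost is a staircase in the required confidence, with steps $\rho^{-1/2},\rho^{-2/3},\rho^{-3/4},\dots$. The step is set by the least degree of a polynomial that certifies the failure rate. Our algorithms are valid for every dataset, proxy and metric, and our lower bounds cover all adaptive algorithms. Two cases get explicit tight rates. A proxy that rarely misses a neighbor yields exact answers, including MIN, MAX and MEDIAN, with about $\sqrt n$ calls on $n$ objects. A proxy whose false positives and false negatives cancel can be certified at the $2/3$ power of the single-target cost.

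## 1 Introduction

A clinician who asks for the median heart rate of patients resembling a given one is asking about a small part of the database. Wang, Amer-Yahia, Lakshmanan and Cheng [1] formalized such requests as AQNNs. Their framework, SPRinT, selects neighbors with a proxy and tunes the selection on a pilot sample embedded by the oracle. They leave sparse neighborhoods and rank-based aggregates to future work.

Sparsity is a basic obstacle. A pilot of size $o(1/\rho)$ usually contains no neighbor at all. Adaptive sampling does not help: if $t$ random objects outside the proxy's selection are moved onto the target, $o(n/t)$ calls will not notice. Anthony and Salehzadeh Nobari [6] prove that this rate is optimal for audits based on membership labels.

**Objectives and Challenges.** We want (**O1**) far fewer than $1/\rho$ oracle calls and (**O2**) an error guarantee that does not trust the proxy. Together these appear to rule out calibration, since the budget does not cover the true answer of even one calibration query.

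Two features of AQNNs offer a way out. Targets come from a workload, and the oracle returns *embeddings*, so $T$ calls label about $T^2$ target–object pairs. Almost every sampled target still sees no missed neighbor. The few that see one, two or three reveal the first, second and third moments of the proxy's errors. We show that these moments are exactly what an algorithm can use.

**Our Contributions.** Let $1/G$ be the probability that two random targets lie within twice the query radius.

- We characterize the oracle complexity of AQNNs over finitely many attribute values. It is
$$T_j=\max\{\rho^{-j/(j+1)},\ \rho^{-1}G^{-1/j}\},$$
where $j$ is the least degree of a certificate for the required failure rate (Theorem 1).
- Under a mild boundary condition, some finite $j$ works whenever the proxy is accurate enough. Every $j$ occurs (Corollary 1).
- Certifying that fewer than $t$ neighbors are missed costs $\Theta(\sqrt{n/t}+n/(tG))$ calls. The case $t=1$ gives exact answers for every aggregate (Theorem 2).
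- Certifying a selection whose errors cancel costs $\Theta(V^{2/3}+V/\sqrt G)$ calls, where $V$ is the single-target cost (Theorem 3).

§2 states the problem and §3 the results. §4 covers earlier work, §5 concludes, and the Appendix contains the proofs.

## 2 Problem Studied

### 2.1 Neighborhoods and Workloads

The dataset $D$ has $n$ objects with known attributes. An oracle call on an object or target $x$ returns its embedding $O(x)$ in a metric space. The neighborhood of a target $q$ is
$$N(q)=\{x\in D:\operatorname{dist}(O(x),O(q))\le r\}.$$
The target is drawn from a known distribution $\mu$, the *workload*, such as the uniform distribution on $D$. The proxy supplies a *list* $L(q)\subseteq D$ for each target. As in [3, 4], proxy calls are free.

Fix a radius $\bar r\le 2r$ and a constant $h$ such that no ball of radius $r$ contains more than $h$ points at pairwise distances above $\bar r$. In any metric we may take $\bar r=2r$ and $h=1$. In Euclidean space of any dimension we may take $\bar r=r\sqrt{2+2/h}$, because the squared pairwise distances of $h+1$ points in such a ball sum to at most $(h+1)^2r^2$.

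The *spread* of the workload is
$$1\Big/\Pr_{q,q'\sim\mu}[\operatorname{dist}(O(q),O(q'))\le\bar r],$$
with $q,q'$ independent. Our algorithms receive an integer guess $G\ge1$ for it. A wrong guess never affects their validity.

### 2.2 Aggregates and Error Profiles

Theorem 1 uses the following description of a query. Each object has one of $d$ attribute classes, such as a star rating. Given a density scale $\rho$, the *missed vector* $u(q)\in\mathbb R_+^d$ has coordinates
$$u_c(q)=\frac{|\{x\in N(q)\setminus L(q): x\text{ has class }c\}|}{\rho n}.$$
The proxy also gives $q$ a *type* $\theta(q)$ from a finite set $\Theta$, such as its own rounded answer. Answers come from a finite set $\mathcal A$, such as a grid. Answer $a$ is *wrong* if $u(q)\in W(\theta(q),a)$, where each $W(\theta,a)$ is a given relatively open subset of $\mathbb R_+^d$. The *profile* of an instance is the law of $(\theta(q),u(q))$ for $q\sim\mu$.

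With empty lists, $u(q)$ is the whole histogram of the neighborhood. If class $c$ has value $w_c$, then AVG with tolerance $\varepsilon$ corresponds to
$$W(\theta,a)=\Big\{u:\Big|\sum_c(w_c-a)u_c\Big|>\varepsilon\sum_cu_c\Big\}.$$
COUNT, SUM, VAR and quantiles with rank tolerance are defined by similar strict inequalities.

With lists of size $O(\rho n)$, the histogram of true neighbors inside the list can be estimated to any fixed accuracy and confidence with $O(1)$ calls. The rounded estimate can be included in the type. Our upper bound allows such randomized types.

### 2.3 Problem Statement

An algorithm receives $q\sim\mu$, calls the oracle adaptively, and either answers or *abstains*. Abstaining means falling back on an expensive method. The algorithm is *$\delta$-valid* if, on **every** instance,
$$\Pr[\text{it returns a wrong answer}]\le\delta,$$
where the probability is over $q$ and its coins. A *certifier* is an algorithm whose only possible answer asserts a given claim.

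We ask how many calls a valid algorithm needs in order to abstain rarely when the proxy is good.

| Notation | Description |
|---|---|
| $N(q)$, $L(q)$ | oracle neighborhood, proxy list |
| $\rho$, $G$ | density scale, spread |
| $\theta(q)$, $u(q)$, $\pi$ | type, missed vector, profile |
| $s$, $I$ | batch size, isolated members of the batch |
| $\delta_j(\pi)$ | best failure bound from a degree-$j$ certificate |

## 3 Our Solution

### 3.1 Polynomial Certificates

A *rule* $g$ assigns a distribution on $\mathcal A$ to each type. Write
$$\ell_g(\theta,u)=\Pr_{a\sim g(\theta)}[u\in W(\theta,a)],\qquad \operatorname{Risk}(\pi)=\min_g\mathbb E_\pi\ell_g.$$

Fix a degree $j$. Let $\phi(\theta,u)$ be the vector of all monomials $\mathbf 1[\theta=\theta']\,u^\kappa$, indexed by $\theta'\in\Theta$ and multi-indices $\kappa$ with $|\kappa|\le j$. Put $m(\pi)=\mathbb E_\pi\phi$.

A *certificate of degree $j$* is a rule $g$ and a coefficient vector $p$ such that $\langle p,\phi\rangle\ge\ell_g$ on all of $\Theta\times\mathbb R_+^d$. Define
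$$\delta_j(\pi)=\inf\{\langle p,m(\pi)\rangle:(g,p)\text{ is a certificate of degree }j\}.$$
Then $1\ge\delta_0\ge\delta_1\ge\dots\ge\operatorname{Risk}$. Markov's inequality is a certificate of degree 1, and Chebyshev's is one of degree 2.

### 3.2 The PART Framework

The *Pooled Audit of Random Targets* (PART) has three steps.

1. **Batching.** Draw $s-1$ independent decoy targets from $\mu$ and insert $q$ at a uniformly random position $J$. Embed the batch $q_1,\dots,q_s$. Let $I$ index the members at distance more than $\bar r$ from all other members. Abstain if $J\notin I$.
2. **Pooling.** Give each $x\in D$ an independent multiplicity $\xi_x\sim\operatorname{Poi}(y)$. Embed the objects with $\xi_x>0$.
3. **Certification.** Compare the pool with all targets in $I$ and apply a test that ignores $J$.

For the general problem, step 3 is as follows. We write $(X)_k=X(X-1)\cdots(X-k+1)$.

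> **Algorithm 1.** Parameters: $j,s,\lambda$ and $\eta\le1/2$. The pool rate is $y=\lambda/(\rho n)$.
>
> 1. If $\sum_x\xi_x>\lambda/(\eta\rho)$, abstain without embedding the pool.
> 2. For $i\in I$, let $X_{ic}$ be the total multiplicity of class-$c$ objects in $N(q_i)\setminus L(q_i)$.
> 3. Compute $\displaystyle \hat m_{\theta,\kappa}=\frac1s\sum_{i\in I:\,\theta(q_i)=\theta}\lambda^{-|\kappa|}\prod_c(X_{ic})_{\kappa_c}$.
> 4. Using only $\hat m$, seek a certificate $(g,p)$ with
> $$\langle p,\hat m\rangle+2\eta\|p\|_\infty(1+\|\hat m\|_1)\le\delta-\eta.$$
> 5. If one exists, return $a\sim g(\theta(q))$. Otherwise abstain.

**Cost.** Algorithm 1 makes $O(s)+\lambda/(\eta\rho)$ oracle calls. Line 4 is a convex feasibility problem whose dimension is independent of $n$ and $\rho$. Until the data change, the decoys and pool can be reused, so each further target costs $O(1)$ calls.

### 3.3 Theoretical Analysis

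**Key insight.** With budget $T$, about $\min(T,G)$ targets can be isolated. Each sees $j$ missed neighbors with probability about $(T\rho)^j$. The $j$th moments therefore become visible when $\min(T,G)(T\rho)^j\approx1$, that is, at $T\approx T_j$.

We fix the query description, $h$, $j$ and $\delta$, and let
$$\rho\to0,\qquad G\to\infty,\qquad \rho G\to0,\qquad \rho n/\log(1/\rho)\to\infty.$$
A sequence of instances *has profile $\pi$* if its missed vectors stay bounded and its profiles converge weakly to $\pi$.

**Theorem 1 (Oracle Complexity of AQNNs).** *Let $\pi$ be any law on $\Theta\times\mathbb R_+^d$ with bounded support.*

*(a) Let $j\ge1$ and $T/T_j\to\infty$. With parameters that do not depend on $\pi$, PART makes at most $T$ calls and is $\delta$-valid. If $\delta>\delta_j(\pi)$, it abstains with probability $o(1)$ on every sequence with profile $\pi$ and spread at least $G$.*

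*(b) Let $j\ge0$ and $T/T_{j+1}\to0$. Every $\delta$-valid algorithm making at most $T$ calls abstains with probability at least $\delta_j(\pi)-\delta-o(1)$ on some sequence with profile $\pi$ and spread $G$. This holds even for embeddings on the real line.*

Thus the complexity is $T_j$ whenever $\delta_j(\pi)<\delta<\delta_{j-1}(\pi)$. Throughout the range $T_j\ll T\ll T_{j+1}$, the best failure rate that can be guaranteed with vanishing abstention is exactly $\delta_j(\pi)$.

**Corollary 1 (Shape of the Staircase).**

*(a) If the boundary of each $\{\theta\}\times W(\theta,a)$ is $\pi$-null, then $\delta_j(\pi)\downarrow\operatorname{Risk}(\pi)$. Hence, if $G\ge\rho^{-\Omega(1)}$, every $\delta>\operatorname{Risk}(\pi)$ can be guaranteed with $\rho^{-1+\Omega(1)}$ calls.*

*(b) For every $j\ge1$, some COUNT profile has $\operatorname{Risk}(\pi)=\delta_j(\pi)=0<\delta_{j-1}(\pi)$.*

**Practical Implications.** Suppose lists are empty and the proxy predicts a count of $\rho n$. Let the ratio $u$ of true to predicted count have mean 1, standard deviation 0.02 and kurtosis 3, and let the tolerance be 0.1.

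A law split equally between 0.5 and 1.5 has the same mean, so $\delta_1\ge1/2$. The polynomials $(10(u-1))^2$ and $(10(u-1))^4$ give $\delta_2\le0.04$ and $\delta_4\le0.0048$. On a well-spread workload, 95% confidence therefore has complexity $\rho^{-2/3}$, and 99.5% confidence has complexity at most $\rho^{-4/5}$.

### 3.4 Exact Answers from High Recall

The next two theorems give explicit rates and allow real-valued attributes.

**Theorem 2 (Certifying Recall).** *Let $1\le t\le n$ be an integer, $0<\alpha<1$, and $M=\mathbb E|N(q)\setminus L(q)|$. The claim $|N(q)\setminus L(q)|<t$ has a $\delta$-valid certifier that makes*
$$O\Big(\sqrt{\frac n{\delta t}}+\frac n{\alpha\delta tG}\Big)$$
*calls in expectation. When the spread is at least $G$, it abstains with probability at most $\alpha+hM/(e\delta t)$.*

*Conversely, fix $\delta<1/2$, and let $n/t\to\infty$ and $G\le n/(8t)$. Every $\delta$-valid certifier making $o(\sqrt{n/t}+n/(tG))$ calls abstains with probability at least $1/2-\delta-o(1)$ on some instance with spread $G$ and $M=0$.*

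**Practical Implications.** Take $t=1$ and also embed $L(q)$. This gives a $\delta$-valid algorithm for $N(q)$ itself, and hence for exact MIN, MAX, MEDIAN or any other aggregate.

For example, let $n=10^8$ and $\delta=\alpha=0.05$. Suppose targets are uniform on $D$ and have on average 100 objects within distance $2r$. The certifier uses about 54,000 calls in addition to the list. A guarantee for a fixed target would require embedding most of the database.

### 3.5 Balanced Precision and Recall

SPRinT-C [1] seeks a selection whose false positives offset its false negatives. We now determine the cost of certifying such a balance.

Let $w:D\to[-1,1]$ be an attribute, write $w(X)=\sum_{x\in X}w(x)$, and suppose $|L(q)|\ge\rho n$ for all $q$. Define
$$\operatorname{err}(q)=\frac{w(N(q))-w(L(q))}{|L(q)|},\qquad \Delta(q)=\frac{|N(q)\mathbin\triangle L(q)|}{|L(q)|}.$$
For COUNT, $w=1$ and $\operatorname{err}=\text{precision}/\text{recall}-1$. When precision equals recall, $\Delta=2(1-\mathrm{F1})$.

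**Theorem 3 (Certifying Balance).** *Fix $\delta,\alpha\in(0,1/2)$. There is $c>0$ for which the following holds. Let $0<12\varepsilon\le\nu\le1$, $G\le1/(4\rho)$ and $V=\nu/(\rho\varepsilon^2)$. Call an instance balanced if its spread is at least $G$, $\mathbb E\operatorname{err}^2\le c\varepsilon^2$ and $\mathbb E\Delta^2\le\nu^2$.*

*The claim $|\operatorname{err}(q)|\le\varepsilon$ has a $\delta$-valid certifier that makes $O(V^{2/3}+V/\sqrt G)$ calls in expectation and abstains with probability at most $\alpha$ on balanced instances.*

*Conversely, let $V\to\infty$ and $n/V\to\infty$. Every $\delta$-valid COUNT algorithm with tolerance $\varepsilon|L(q)|$ that makes $o(V^{2/3}+V/\sqrt G)$ calls abstains with probability at least $1-2\delta-o(1)$ on some balanced instance.*

**Practical Implications.** A single target ($G=1$) costs $\Theta(V)$, and a well-spread workload costs $\Theta(V^{2/3})$. At fixed accuracy, high recall has exponent $1/2$ while balance has exponent $2/3$. Two selections can therefore give equally accurate aggregates and differ polynomially in the cost of certifying them.

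## 4 Related Work

**Proxy-Based Query Processing.** SPRinT [1], its predecessor [2], SUPG [3], ABae [4] and BARGAIN [5] process one predicate at a time. Without assumptions on the proxy, such methods face the barrier of [6]. Our bounds avoid it by combining an embedding oracle with a guarantee over a workload. The bi-metric framework [8] makes few oracle calls but trusts a bound on the proxy's distortion. Workload-level recall guarantees such as [9] compute the exact neighbors of every calibration query.

**Testing Neighbor Graphs.** The closest precedent for Theorem 2 is the work of Fichtenberger and Rohde [7], who already compare two samples to find missed neighbors. They test $k$-nearest-neighbor graphs with $O(\sqrt n\,k^2\psi/\varepsilon^2)$ queries, where the kissing number $\psi$ is exponential in the dimension. They also prove a birthday lower bound. Theorem 2 concerns fixed radii, holds in any metric, tolerates imperfect lists and is tight in the spread. Their work does not treat aggregates or the higher steps.

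**Distribution Testing and Moments.** Several of our tools are established. Factorial-moment estimators and exponents of the form $1-1/k$ appear in [10]. Lower bounds by moment matching come from [11, 12], and [13] uses their duality with polynomials. Lemma 3 adapts classical moment duality [14]. The rate in Theorem 3 parallels generalized uniformity testing [15, 16], and its statistic is a variant of the $\ell_2$ tester [17]. Exchangeability is the basis of conformal prediction [18], and [19] derives prediction intervals from moments.

Our contribution is the characterization in Theorem 1. It requires an estimator that stays valid under arbitrary neighborhood sizes and overlaps, and a lower bound against algorithms that choose their own targets and answers.

## 5 Conclusion

Sparse AQNNs can be answered with guarantees at polynomially less than the cost of verifying one fixed query. The saving is determined by the spread of the workload and the moments of the proxy's errors.

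The guarantees average over targets, as they must below the $1/\rho$ barrier. The lower bounds are worst-case among instances with a given profile and spread. Theorem 1 is asymptotic and leaves open the boundary values $\delta=\delta_j(\pi)$. Degrees that grow with $1/\rho$, and an empirical evaluation, remain for future work.

## Appendix A: Upper Bounds

We use three facts about PART:

- The batch is i.i.d. from $\mu$, and $J$ is uniform and independent of the batch, its types and all samples.
- Each object is a neighbor of at most $h$ targets in $I$.
- If the spread is at least $G$, then $\Pr[J\notin I]\le(s-1)/G$.

**Lemma 1.** *Let $Y_i$ be square-integrable functions of finitely many independent variables, each of which is an argument of at most $h$ of the $Y_i$. Then $\operatorname{Var}\sum_iY_i\le h\sum_i\operatorname{Var}Y_i$.*

*Proof.* Write the orthogonal Hoeffding decomposition $Y_i-\mathbb EY_i=\sum_{S\ne\emptyset}Y_{i,S}$, where $S$ ranges over sets of variables. For each $S$, at most $h$ of the terms $Y_{i,S}$ are nonzero. By orthogonality and Cauchy–Schwarz,
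$$\operatorname{Var}\sum_iY_i=\sum_S\mathbb E\Big(\sum_iY_{i,S}\Big)^2\le h\sum_{S,i}\mathbb EY_{i,S}^2=h\sum_i\operatorname{Var}Y_i.\qquad\square$$

The next lemma assumes no bound on the missed vectors. This is why PART is valid on every instance.

**Lemma 2.** *Condition on the batch and its types, and put $m=\frac1s\sum_{i\in I}\phi(\theta(q_i),u(q_i))$. There is $C=C(j,d,|\Theta|,h)\ge1$ such that $\lambda s^{1/j}\ge C\eta^{-3}$ implies*
$$\Pr\big[\|\hat m-m\|_1>\eta(1+\|m\|_1)\big]\le\eta.$$

*Proof.* For fixed $i$, the $X_{ic}\sim\operatorname{Poi}(\lambda u_c(q_i))$ are independent. For $X\sim\operatorname{Poi}(z)$,
$$\mathbb E(X)_k=z^k,\qquad \mathbb E[(X)_k^2]=\sum_{l=0}^k\binom kl^2\,l!\,z^{2k-l}.$$
Hence $\mathbb E\hat m=m$. With $z_i=\max(1,\|u(q_i)\|_\infty)$, the summand for $i$ in any coordinate of $s\hat m$ has variance $O(\sum_{l=1}^j\lambda^{-l}z_i^{2j-l})$.

Put $Z=s(1+\|m\|_1)\ge s$. Each $z_i^j$ is a coordinate of $\phi(\theta(q_i),u(q_i))$, so $\sum_{i\in I}z_i^j\le Z$. Since $2j-l\ge j$, it follows that $\sum_{i\in I}z_i^{2j-l}\le Z^{2-l/j}$. Lemma 1 gives
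$$\operatorname{Var}\hat m_{\theta,\kappa}=O\Big(s^{-2}\sum_{l=1}^j\lambda^{-l}Z^{2-l/j}\Big)=O\Big(\frac{(1+\|m\|_1)^2}{\lambda s^{1/j}}\Big).$$
Apply Chebyshev's inequality to each of the constantly many coordinates. $\square$

**Proof of Theorem 1(a).** Set
$$s=\lceil\eta\min(G,\rho^{-j/(j+1)})\rceil,\qquad \lambda=C\eta^{-3}s^{-1/j}.$$
The cost is $O(\eta^{-5}T_j)$. Let $\eta\to0$ slowly enough that this is $o(T)$ and $s\to\infty$.

*Validity.* Except with probability $\eta$, we have $\|\hat m-m\|_1\le\eta(1+\|m\|_1)$. Then $1+\|m\|_1\le2(1+\|\hat m\|_1)$, so any certificate passing line 4 has $\langle p,m\rangle\le\delta-\eta$. Condition on such a batch, types and pool. Over $J$ and the draw of $a$, the probability of a wrong answer is at most
$$\frac1s\sum_{i\in I}\ell_g(\theta(q_i),u(q_i))\le\langle p,m\rangle\le\delta-\eta.$$
The total failure probability is at most $\delta$.

*Abstention.* Fix a certificate with $\langle p,m(\pi)\rangle<\delta$. The missed vectors are bounded, $s\to\infty$, and the expected fraction of the batch outside $I$ is at most $\eta$. Thus $m\to m(\pi)$ in probability, and by Lemma 2 so does $\hat m$. The fixed certificate passes line 4 with probability $1-o(1)$. The event $J\notin I$ and abstention in line 1 each have probability at most $\eta$. $\square$

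**Proof of Theorem 2, upper bound.** Take
$$s=\Big\lceil\min\Big(\alpha G,\sqrt{hn/(e\delta t)}\Big)\Big\rceil,\qquad y=\frac h{e\delta st}.$$
Accept if $J\in I$ and no pooled object lies in $\bigcup_{i\in I}(N(q_i)\setminus L(q_i))$. The expected cost is at most $s+ny$.

Condition on the batch, and suppose $k$ targets in $I$ violate the claim. The union then has at least $kt/h$ objects. A wrong acceptance has probability at most
$$\frac ks\,e^{-ykt/h}\le\frac h{esyt}=\delta.$$
The expected pooled multiplicity of the union is at most $syM=hM/(e\delta t)$. Adding $\Pr[J\notin I]\le\alpha$ bounds the abstention probability. $\square$

**Proof of Theorem 3, upper bound.** Put $\eta=\min(\delta/4,\alpha/5)$ and $K=h/\eta$. For a large constant $C$, take
$$s=\lceil\min(\eta G,V^{2/3})\rceil,\qquad\lambda=\frac{C\nu}{\varepsilon^2\sqrt s},\qquad y=\frac\lambda{\rho n}.$$
For each $i\in I$, also embed a multiset $S_i$ of $\operatorname{Poi}(\lambda)$ independent uniform draws from $L(q_i)$. Define
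$$Z_i=\frac{\rho n}{|L(q_i)|}\sum_{x\in N(q_i)\setminus L(q_i)}\xi_xw(x)-\sum_{x\in S_i:\,x\notin N(q_i)}w(x).$$
Define $Y_i$ in the same way, with $w=1$ and a plus sign. Repeat the pool and the $S_i$ independently to obtain $Z_i'$ and $Y_i'$. Since $s\le1/\rho$, the expected cost is at most $s+2\lambda/\rho+2s\lambda=O(s+V/\sqrt s)$, as required.

Condition on the batch, and put $a_i=\lambda\operatorname{err}(q_i)$ and $v_i=\lambda\Delta(q_i)$. Both $Z_i$ and $Y_i$ are Poisson sums with jumps of size at most 1. Their means are $a_i$ and $v_i$, and their variances are at most $v_i$. Summing over $I$, set
$$A=\sum a_i^2,\quad B=\sum v_i^2,\quad\hat A=\sum Z_iZ_i',\quad\hat B=\sum Y_iY_i'.$$

A product of two independent variables, each with mean $a$ and variance at most $v$, has variance at most $v^2+2va^2$. Using $v_i\le\sqrt B$ and Lemma 1,
$$\operatorname{Var}\hat A\le h(B+2A\sqrt B),\qquad\operatorname{Var}\hat B\le h(B+2B\sqrt B).$$
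By Chebyshev's inequality and AM–GM, with probability at least $1-2\eta$,
$$|\hat A-A|\le \tfrac12A+2K\sqrt B,\qquad|\hat B-B|\le \tfrac12B+2K\sqrt B\le\tfrac34B+4K^2.$$
On this event $\sqrt B\le2\sqrt{\hat B}+4K$ and $\sqrt{\hat B}\le\frac32\sqrt B+2K$. The statistic $\Psi=2\hat A+8K\sqrt{\hat B}+16K^2$ therefore satisfies
$$A\le\Psi\le3A+16K\sqrt B+32K^2.\tag{1}$$

Accept if $J\in I$ and $\Psi\le\delta s\lambda^2\varepsilon^2/2$. When (1) holds and this test passes, at most $\delta s/2$ targets in $I$ violate the claim. A wrong acceptance thus has probability at most $\delta/2+2\eta\le\delta$.

On a balanced instance, Markov's inequality gives $A\le cs\lambda^2\varepsilon^2/\eta$ and $B\le s\lambda^2\nu^2/\eta$, except with probability $2\eta$. Since $s\lambda^2\varepsilon^2=C^2\nu^2/\varepsilon^2\ge C^2$, (1) yields
$$\frac\Psi{s\lambda^2\varepsilon^2}\le\frac{3c}\eta+\frac{16K}{C\sqrt\eta}+\frac{32K^2}{C^2}.$$
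This is at most $\delta/2$ for small $c$ and large $C$. The abstention probability is at most $5\eta\le\alpha$. $\square$

## Appendix B: Moment Duality

Call $\pi$ *$j$-regular* if $\langle p,m(\pi)\rangle>0$ for every nonzero $p$ with $\langle p,\phi\rangle\ge0$ everywhere. Let $\mathcal M$ be the cone of finite nonnegative combinations of the vectors $\phi(\theta,u)$.

**Lemma 3.** *If $\pi$ is $j$-regular, then $m(\pi)$ is interior to $\mathcal M$, and $\delta_j(\pi)=\sup\operatorname{Risk}(\pi')$ over finitely supported laws $\pi'$ with $m(\pi')=m(\pi)$.*

*Proof.* If $m(\pi)$ were not interior, separation would give $p\ne0$ with $\langle p,\cdot\rangle\ge0$ on $\mathcal M$ and $\langle p,m(\pi)\rangle\le0$. This contradicts regularity.

Every certificate satisfies $\langle p,m(\pi)\rangle=\langle p,m(\pi')\rangle\ge\operatorname{Risk}(\pi')$, which proves one inequality.

For the other, fix $g$. Let $H(m)$ be the supremum of $\int\ell_g\,d\sigma$ over finitely supported nonnegative measures $\sigma$ with moment vector $m$. On $\mathcal M$, the function $H$ is finite, concave and positively homogeneous. It has a supergradient $p$ at the interior point $m(\pi)$. Homogeneity gives $H\le\langle p,\cdot\rangle$, with equality at $m(\pi)$. Evaluating at point masses shows that $(g,p)$ is a certificate. Hence
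$$\delta_j(\pi)\le\min_g\sup_{\pi'}\mathbb E_{\pi'}\ell_g.$$
The payoff is bilinear in $g$ and the finite vector $(\pi'(\{\theta\}\times W(\theta,a)))_{\theta,a}$. The first ranges over a compact convex set and the second over a bounded convex set. The minimax theorem exchanges the minimum and supremum. $\square$

**Proof of Corollary 1.** (a) Take a deterministic optimal rule $g$ and $\gamma>0$. By the boundary assumption, there is a continuous $f$ with $\ell_g\le f\le1$ and $\mathbb E_\pi f\le\operatorname{Risk}(\pi)+\gamma$. Choose $U>0$ with $\|u\|_1\le U$ on the support of $\pi$.

Weierstrass approximation gives, for each type, a polynomial $p_0$ with $f\le p_0\le f+\gamma$ on $\|u\|_1\le2U$. For large $k$, the polynomial $p_0+\gamma(\sum_cu_c/U)^k$ is at least 1 on the rest of the orthant. It is therefore a certificate, and its expectation is at most $\operatorname{Risk}(\pi)+3\gamma$. The bound on calls follows from Theorem 1(a).

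(b) Take one type, $d=1$, $0\in\mathcal A$ and $W(a)=\{u:|u-a|>\varepsilon\}$. This asks for the number of missed neighbors to within $\varepsilon\rho n$. Let $k=\lfloor j/2\rfloor$. Let $\pi$ be uniform on distinct points $x_1,\dots,x_k\in(0,\varepsilon)$, together with 0 if $j$ is odd.

A large multiple of $u^{j-2k}\prod_i(u-x_i)^2$ certifies the answer 0 and has expectation zero. So $\delta_j(\pi)=0$.

A nonzero polynomial that is nonnegative on $\mathbb R_+$ and vanishes on the support has a double root at each $x_i$, and a root at 0 if $j$ is odd. Its degree is at least $j$, so $\pi$ is $(j-1)$-regular. In degree $j-1$, interiority gives $m(\pi)-\gamma\phi(0)-\gamma\phi(3\varepsilon)\in\mathcal M$ for some $\gamma>0$. Some law with the same moments thus has mass at least $\gamma$ at both 0 and $3\varepsilon$. No answer is right for both, so $\delta_{j-1}(\pi)\ge\gamma$. $\square$

## Appendix C: Lower Bounds

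All three lower bounds use one construction. Each neighborhood has a twin, so the data alone look the same in two worlds. Only the positions of the targets distinguish them. We ignore immaterial rounding. Since each claimed bound tends to infinity, we may enlarge the budget and assume $T\to\infty$.

**Construction.** Let $\pi^0,\pi^1$ be laws on $\Theta\times[0,U]^d$ with the same type marginal, and suppose $4dUρG\le1$. *Sites* are points of the real line at least $3r$ apart. There is one *dump* site and there are $G$ *units*, each with two *twin* sites and one *spare* site. Units have public types, with frequencies within $O(1/G)$ of the marginal.

Independently for each unit of type $\theta$, draw independent vectors $u^0\sim\pi^0(\cdot\mid\theta)$ and $u^1\sim\pi^1(\cdot\mid\theta)$. Attach them to the twins in random order. Attach $2U\mathbf 1-u^0-u^1$ to the spare.

In each class, $n/(2d)$ objects are *loose* and belong to no list. Each loose object of class $c$ is placed independently. It goes to a site with attached vector $z$ with probability $2d\rho z_c$, and to the dump with the remaining probability.

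The workload is uniform on $G$ targets outside $D$, matched to the units by a uniformly random type-preserving bijection. In *world* $b\in\{0,1\}$, each target sits at the twin carrying $u^b$. Each of the other $n/2$ objects is publicly declared to sit either at the dump or with a specified target whose list contains it. Unless stated otherwise, lists are empty.

The spread is $G$. In world $b$, a target misses $\operatorname{Bin}(n/(2d),2d\rho u_c^b)$ neighbors of class $c$, so its missed vector has mean $u^b$.

Put $\lambda=4dT\rho$ and $s=\min(T+1,G)$. Let $P_\theta^b$ be the law of
$$\big(\operatorname{Poi}(\lambda u^b),\ \operatorname{Poi}(\lambda u^{1-b}),\ \operatorname{Poi}(\lambda(2U\mathbf 1-u^0-u^1))\big)$$
for a unit of type $\theta$, with all coordinates independent given $u^0,u^1$.

**Lemma 4.** *For any algorithm making at most $T$ calls, the total variation distance between its outputs in the two worlds is at most*
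$$o(1)+\sum_\theta\operatorname{TV}\big((P^0_\theta)^{\otimes s},(P^1_\theta)^{\otimes s}\big).$$

*Proof.* Define a *view* with two parts. For each class, it contains a sequence of $\operatorname{Poi}(2T)$ independent placements of a loose object. For each type, it reveals the first $s$ units in a uniformly random order (all of them if there are fewer), together with the twin occupied by the target in each.

The view suffices to simulate the algorithm. Each newly called loose object receives the next placement of its class. Each newly touched target, starting with $q$, receives the next revealed unit of its type. Calling an object that sits with a target counts as touching that target. By deferred decisions, the simulation is exact unless some sequence has fewer than $T$ terms, which has probability $o(1)$.

Given the attached vectors, the counts at a site with vector $z$ are $\operatorname{Poi}(\lambda z)$, independently across sites. Every unit has the same total rate in each class, so the dump's rates are constant. Given the counts, the order of the placements is uniform.

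Now condition on which units are revealed. The observations from different units are independent. An unrevealed unit has the same law in both worlds. A revealed unit supplies a sample of $P_\theta^b$ and an independent fair bit naming the occupied twin. The bound follows. $\square$

Suppose $m(\pi^0)=m(\pi^1)$ in degree $j$. The total count of a unit is $\operatorname{Poi}(2dU\lambda)$ whatever its vectors are. An outcome with total at most $j$ has probability $e^{-2dU\lambda}$ times the expectation of a polynomial of degree at most $j$ in $(u^0,u^1)$. These vectors are independent and have equal moments through degree $j$, so swapping them preserves this expectation. Therefore
$$\operatorname{TV}(P^0_\theta,P^1_\theta)\le\Pr[\operatorname{Poi}(2dU\lambda)>j]\le(2dU\lambda)^{j+1}.$$
The bound in Lemma 4 becomes
$$o(1)+O\big(\min(T,G)(T\rho)^{j+1}\big),\tag{2}$$
which tends to zero when $T=o(T_{j+1})$.

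**Proof of Theorem 1(b).** Fix $\gamma\in(0,1)$. Let $\pi^0=(1-\gamma)\pi+\gamma\omega$, where $\omega$ is uniform on $\Theta\times[0,1]^d$. This law is $j$-regular. Certificates are nonnegative, so $\delta_j(\pi^0)\ge\delta_j(\pi)-\gamma$. Lemma 3 gives a finitely supported $\pi^1$ with the same moments and
$$\operatorname{Risk}(\pi^1)\ge\delta_j(\pi)-2\gamma.$$
The construction applies because $\rho G\to0$. Since $\rho n\gg\log G$, Chernoff's bound shows that, with probability $1-o(1)$, every target's missed vector is within $o(1)$ of its attached vector.

Consider world 1. As $T\rho\to0$, with probability $1-o(1)$ the view contains no placement in the unit of $q$. The probability of this event does not depend on that unit's vectors. Conditional on the event, $q$ and the view, the vector attached to $q$ therefore still has law $\pi^1(\cdot\mid\theta(q))$.

Replace abstention by an arbitrary fixed answer. The resulting answer is wrong for the attached vector with probability at least $\operatorname{Risk}(\pi^1)-o(1)$. The sets $W(\theta,a)$ are open and $\pi^1$ has finite support, so the same bound holds for the actual missed vector. Validity then forces abstention with probability at least $\delta_j(\pi)-2\gamma-\delta-o(1)$.

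By (2), this bound also holds in world 0. There the profile of the random instance converges in probability to $\pi^0$. Averaging gives a deterministic sequence with profile $\pi^0$ that obeys the bound. Its missed vectors are eventually bounded by a constant independent of $\gamma$. Letting $\gamma\to0$ sufficiently slowly gives the required sequence with profile $\pi$. $\square$

**Proof of Theorem 2, lower bound.** Take one type, $d=1$, $\rho=t/n$, $U=2$, $u^0=0$ and $u^1=2$. In world 0, $M=0$. In world 1, the missed count is binomial with integer mean $2t$, which is also its median. The claim is thus false with probability at least $1/2$, and a valid certifier abstains with probability at least $1/2-\delta$. Equation (2) with $j=0$ transfers this bound to world 0. $\square$

**Proof of Theorem 3, lower bound.** Take one type, $d=1$, $U=\nu/2$, $u^0=\nu/4$ and $u^1=\nu/4+3\varepsilon\zeta$, where $\zeta$ is a fair sign. Give the targets disjoint lists of size $\rho n$. A fraction $\nu/4$ of each list sits at the dump, and the rest sits with its target.

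Given the attached vectors, $\operatorname{err}(q)$ has mean 0 in world 0 and $\pm3\varepsilon$ in world 1. Its variance is at most $\nu/(\rho n)=o(\varepsilon^2)$. Also $\Delta(q)=\nu/2+\operatorname{err}(q)$. By Markov's inequality, world 0 is balanced with probability $1-o(1)$.

Let $P^*$ be the product Poisson law with means $\lambda(\nu/4,\nu/4,\nu/2)$. Under $\operatorname{Poi}(z)$, the likelihood ratios of $\operatorname{Poi}(z+x)$ and $\operatorname{Poi}(z+x')$ have expected product $e^{xx'/z}$. For either $b$, this gives
$$1+\chi^2(P^b\,\|\,P^*)=\cosh(54\lambda\varepsilon^2/\nu)\le\exp(O(T^2/V^2)).$$
The budget satisfies $sT^2/V^2\to0$. Both $s$-fold products are therefore within $o(1)$ of $(P^*)^{\otimes s}$ in total variation. By Lemma 4, the outputs in the two worlds are within $o(1)$ of each other.

Let $\beta$ be the abstention probability in world 0. By validity, the algorithm returns a value in $(1\pm1.5\varepsilon)\rho n$ there with probability at least $1-\delta-\beta-o(1)$. The same holds in world 1, where such values are wrong except with probability $o(1)$. Hence $1-\delta-\beta-o(1)\le\delta$. Averaging gives a balanced instance with abstention probability at least $1-2\delta-o(1)$. $\square$
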